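# Line Spectral Estimation from an Order-Optimal Number of Modulo Samples at the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modulo analog-to-digital converter (ADC) never saturates, but existing guarantees for line spectral estimation with one such converter require oversampling, and a sampling rate or record length proportional to the signal amplitude. We show that neither is needed outside a small set of frequencies, and we determine the order of the number of samples that is needed. Consider $K$ sinusoids with unknown off-grid frequencies, amplitudes up to $2^L$ times the folding threshold, and noise up to $2^{-b}$ times the threshold. If $b\ge C\log_2(2KL)$, then for most frequency vectors $O(K(1+L/b))$ consecutive Nyquist-rate samples can be unfolded exactly, for all such amplitudes and noise sequences. This is optimal up to an absolute constant, even among methods that know the frequencies. The algorithm is a single lattice reduction of the Hankel matrix of the folded data, and it runs in polynomial time when $b\ge C(K+\sqrt{KL})$. At high resolution the gap to the lower bound is a factor of four, and $4K+1$ samples suffice. We also give an explicit nonresonance condition under which any spectrum, however clustered, can be unfolded.

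**Index Terms.** Unlimited sensing, line spectral estimation, sample complexity, lattice reduction, Mahler measure.

## I. Introduction

Line spectral estimation (LSE) asks for the frequencies and amplitudes of a few superimposed sinusoids. In radar and communications these components can differ in strength by many orders of magnitude. A conventional ADC then either clips the strong ones or loses the weak ones in quantization noise. Unlimited sensing [2], [3] avoids this choice by reducing the input to a fixed interval $[-\lambda,\lambda)$ before quantization. The discarded multiples of $2\lambda$ must then be inferred from the structure of the signal.

For line spectra of amplitude $B$, the known guarantees make this inference expensive. The higher-order difference method [4] requires oversampling and about $2K+7B/\lambda$ samples. At a fixed rate it amplifies noise by a power of $B/\lambda$. Wang, Fang, Li and Leus [1], whose paper is our starting point, avoid this amplification by using first-order differences. They prove that the differenced fold counts are sparse or ternary when the sampling rate is proportional to the amplitude. The method of [5] also relies on oversampling to keep these differences small. Guo, Zhu and Bhandari [6] remove the rate condition and recover every line spectrum from $6K+4$ samples. Their theorem assumes exact data from four channels with two incommensurable thresholds. The single-channel multiband result [7] uses known carriers and an initial segment without folds. The results near the Nyquist rate in [8], [9] concern signals of finite energy, which sinusoids do not have.

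A second line of work uses lattices. Integer forcing [10] unfolds a Gaussian vector of known covariance. Its blind versions [11], [12] learn the covariance from many independent snapshots, and [12] analyzes a signal direction that is uniform on a sphere. In LSE there is a single record, and the signal subspace has only $K$ free parameters, however long the record is. In cryptanalysis, Stern [13] applied lattice reduction to shifted outputs of a truncated congruential generator to find integer annihilating polynomials; the analysis in [13], [14] is heuristic. Romero and Shafkulovska [9] showed that the stability of folded sampling is governed by the distance from the signal space to the nonzero integer vectors.

In this paper, we ask how many samples one modulo ADC needs when there is no oversampling and no side information. Put $L=\log_2(B/\lambda)$, and let the noise be at most $2^{-b}\lambda$. For $b\ge C\log_2(2KL)$ and $L\ge 8+\log_2K$, the answer for most frequency vectors is

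$$
M=\Theta\big(K(1+L/b)\big),
$$

with absolute constants. In particular, for fixed $K$, a resolution of $O(\log\log(B/\lambda))$ bits and a record of length $o(\log(B/\lambda))$ suffice. The algorithm combines the ideas of [10] and [13], and its analysis uses a finite-dimensional version of the distance in [9]. The main work is to bound this distance from below for Vandermonde subspaces, with only polynomial losses in the dimension.

Sections II and III fix the notation and the model. Section IV develops the algorithm. Sections V and VI give guarantees for generic and for explicitly specified frequencies. Section VII gives the lower bounds, and Section VIII concludes. Proofs are in the appendices.

## II. Preliminaries

Let $j=\sqrt{-1}$. The map $\mathcal U_\lambda$ reduces the real and imaginary parts of its argument modulo $2\lambda$ into $[-\lambda,\lambda)$. Unmarked vector norms are Euclidean.

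For a polynomial $g=\sum_l g_lx^l$, we write $\|g\|$ for the norm of its coefficient vector and $\|g\|_{\mathbb T}$ for its maximum modulus on the unit circle. It acts on a sequence by $(g\cdot n)_m=\sum_l g_ln_{m+l}$. We also use the averaging filter

$$
G_\nu(x)=\frac{1+x+\dots+x^{\nu-1}}{\nu},\qquad |G_\nu(e^{j\xi})|\le\min\Big\{1,\frac{\pi}{\nu|\xi|}\Big\}\quad(|\xi|\le\pi). \tag{1}
$$

The Mahler measure of $P=a\prod_i(x-\theta_i)$ is $\operatorname{Mah}(P)=|a|\prod_i\max\{1,|\theta_i|\}$. It is multiplicative and at most $\|P\|$. It is at least $1$ for nonzero $P\in\mathbb Z[j][x]$.

Let $s_i(\mathcal L)$ be the $i$th successive minimum of a lattice $\mathcal L$. We use four published results.

* **F1 (Transference [15]).** A lattice of real rank $n$ and its dual satisfy $s_1(\mathcal L)\,s_n(\mathcal L^*)\le n$.
* **F2 (Reduction).** In a rational lattice of rank $n$, one can find independent vectors $x_1,\dots,x_n$ with $\|x_i\|\le\kappa s_i(\mathcal L)$. For $\kappa=2^{n/2}$ this takes polynomial time, by the LLL algorithm [16]. For $\kappa=1$ it takes $2^{O(n)}$ times polynomial time [17], [18].
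* **F3 (Dobrowolski [19]).** There is an absolute $c_0>0$ with the following property. If a nonzero $P\in\mathbb Z[x]$ has degree at most $N$, where $N\ge3$, and has a root that is neither zero nor a root of unity, then $\ln\operatorname{Mah}(P)\ge c_0/(\ln N)^3$.
* **F4 (Kleinbock and Margulis [20, Thm. 5.2], for polynomial maps).** Fix a ball $\mathcal B\subset\mathbb R^K$, integers $n$ and $D$, and $c>0$. There are $C,a>0$ with the following property. Let $T:\mathbb R^K\to \mathrm{GL}_n(\mathbb R)$ have polynomial entries of degree at most $D$. Suppose that $\sup_{t\in\mathcal B}\operatorname{covol}(T_t\Lambda)\ge c$ for every nonzero subgroup $\Lambda\subset\mathbb Z^n$. Then $\{t\in\mathcal B:s_1(T_t\mathbb Z^n)<r\}$ has measure at most $Cr^a$ for every $r>0$.

## III. Problem Formulation

We use the model of [1], without a frequency grid:

$$
y_m=\sum_{k=1}^K\alpha_k\zeta_k^m,\qquad z_m=\mathcal U_\lambda(y_m)+v_m,\qquad 0\le m<M. \tag{2}
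$$

Here $\zeta_k=e^{-j\omega_k\Delta T}=e^{-j2\pi f_k}$. The normalized frequency vector $f$ ranges over all of $[0,1)^K$, so there is no oversampling. We call the amplitudes and the noise *admissible* if

$$
\|\alpha\|\le B=2^L\lambda,\qquad \max_m|v_m|\le\varepsilon=2^{-b}\lambda, \tag{3}
$$

where $L\ge1$ and $b\ge2$ is an integer. The noise may depend on the signal. For example, (3) covers a quantizer with $b+1$ bits on each of the real and imaginary parts.

From now on we scale so that $2\lambda=1$, and we put $R=B/\varepsilon=2^{L+b}$. The fold counts $e=y+v-z$ form a vector in $\mathbb Z[j]^M$. Running times refer to quantized, hence rational, data.

We say that an algorithm *unfolds exactly at $f$* if it returns $y+v$ for all admissible $\alpha$ and $v$. This is the record that a converter of infinite range would produce with the same noise. Any LSE method can then be applied to it, with its usual guarantees for both strong and weak components.

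*Remark 1.* The algorithm uses only the fact that $e\in\mathbb Z[j]^M$, so the noise may also enter before folding. The $\mathcal{CN}(0,\sigma^2)$ noise of [1] is admissible with probability at least $1-\eta$ if $\sigma\sqrt{\ln(M/\eta)}\le\varepsilon$. Records longer than required can be unfolded window by window.

## IV. Lattice Reduction-Based Approach

### A. Motivation and Algorithm

Differences are useful for unfolding because they have integer taps and make the signal small. They do so only near zero frequency, which is why they need oversampling. Integer filters adapted to the actual frequencies have no such restriction. They can also be sought in the folded data, because a filter that nearly annihilates $y$ maps $z$ close to an integer sequence.

Let $M=2N-1$, let $Z=(z_{i+l})_{0\le i,l<N}$, and put $\delta=N\varepsilon$. The filters we want correspond to short vectors of the lattice

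$$
\mathcal L=\{(\delta h,\ Zh+p):\ h,p\in\mathbb Z[j]^N\}, \tag{4}
$$

which has real rank $4N$.

> **Algorithm 1. Unfolding by lattice reduction**
>
> **Input:** $z_0,\dots,z_{2N-2}$ and $\varepsilon$.
>
> 1. Using F2, find $2N$ vectors $(\delta h_i,Zh_i+p_i)$ of $\mathcal L$ that are independent over $\mathbb R$ and have norm at most $\kappa s_{2N}(\mathcal L)$.
> 2. Solve $\hat Eh_i=p_i$, $1\le i\le2N$, for the $N\times N$ matrix $\hat E$.
> 3. Read $\hat e$ from the first row and last column of $\hat E$.
>
> **Output:** $z+\hat e$.

The algorithm is not given $K$, $B$ or the frequencies. With LLL reduction, $\kappa=4^N$.

### B. Theoretical Analysis

Let $A=(\zeta_k^m)_{0\le m<N,\ 1\le k\le K}$. Define the *margin* of $f$ by

$$
\mu_N=\min_{0\ne n\in\mathbb Z[j]^N}\|n\|_f,\qquad
\|n\|_f^2=\min_{\beta\in\mathbb C^K}\Big(\|n-A\beta\|^2+\frac{\|\beta\|^2}{R^2}\Big)=n^H(I+R^2AA^H)^{-1}n. \tag{5}
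$$

It measures how closely a signal with the true frequencies can imitate a nonzero integer sequence. Although no other frequencies appear in (5), the margin controls the blind problem.

**Theorem 1.** *If $5\kappa N^22^{-b}<\mu_N^2$, then Algorithm 1 unfolds exactly at $f$.*

*Proof:* See Appendix A.

## V. Guarantees for Generic Frequencies

The following is our main result.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let*

$$
b\ge C\log_2(2KL),\qquad N=\lceil10^6K(1+L/b)\rceil,\qquad \kappa\le2^{b/10}.
$$

*Then Algorithm 1 unfolds $M=2N-1$ samples exactly at every $f\in[0,1)^K$ outside a set of measure at most $2^{-b/1000}$. If also $b\ge C(K+\sqrt{KL})$, then LLL reduction may be used, and the running time is polynomial.*

*Proof:* See Appendices B and C.

The exceptional set does not depend on the amplitudes or the noise. The idea of the proof is as follows. An integer vector near the signal space must satisfy an exact linear recurrence. Its Hankel determinant is a nonzero Gaussian integer, and this forces roots of the recurrence to lie very close to the $\zeta_k$. There are too few possible recurrences for that to be likely.

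*Remark 2.* For fixed $K$ one may take $b=\Theta(\log L)$. Then $M=O(L/\log L)$, and exact reduction takes time $(B/\lambda)^{o(1)}$. For $K\le L$ one may instead take $b=\Theta(\sqrt{KL})$. Then $M=O(\sqrt{KL})$, and the time is polynomial in $L$. Both choices record $O(KL)$ bits in total, which is optimal by Theorem 5.

The constants in Theorem 2 are chosen to keep the proof uniform in all parameters, and they are not design values. When $M$ is fixed, the leading constant is small.

**Theorem 3.** *Fix $K$, an odd $M\ge4K+1$, and $\eta>0$. There is a constant $C(M,\eta)$ such that, whenever*

$$
b\ge\frac{4K}{M+1-4K}\,L+C(M,\eta),
$$

*Algorithm 1 with LLL reduction unfolds exactly at every $f$ outside a set of measure at most $\eta$.*

*Proof:* See Appendix D.

Thus about $4K(1+L/b)$ samples suffice at high resolution. For sufficiently accurate data, $4K+1$ samples from one channel suffice at any amplitude. In contrast to [6], this statement excludes a small set of frequencies and does not resolve aliasing.

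## VI. Guarantees for Nonresonant Frequencies

Theorems 2 and 3 do not say whether a given spectrum can be unfolded, and structured spectra could lie in their exceptional sets. We now give a condition that can be checked on each frequency separately.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $0<\gamma\le1/2$, and suppose that*

$$
\operatorname{dist}(qf_k,\mathbb Z)\ge\gamma/q^2\qquad(1\le k\le K,\ \ 1\le q\le N^2). \tag{6}
$$

*If*

$$
N\ge CK^4/\gamma,\qquad N\ge CK(L+b)(\ln N)^3,\qquad 2^b\ge5\kappa N^3, \tag{7}
$$

*then $\mu_N>N^{-1/2}$, and Algorithm 1 unfolds exactly at $f$.*

*Proof:* See Appendix E.

No separation between the frequencies is assumed. For fixed $K$ and $\gamma$, and $\kappa=1$, the conditions (7) can be met with $M=O(L\log^3L)$ and $b=(3+o(1))\log_2L$. At these record lengths, the only possible obstruction is a single tone close to resonance with the sampling clock.

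*Remark 3.* Suppose that the receiver shifts all frequencies by one uniformly random carrier offset before folding. Then (6) fails with probability at most $K\sum_q2\gamma/q^2<4K\gamma$. Hence, under (7), *every* line spectrum is unfolded exactly with probability at least $1-4K\gamma$. This includes clustered, harmonic and on-grid spectra.

## VII. Lower Bounds

Call $f$ *ambiguous* if two admissible pairs $(\alpha,v)$ and $(-\alpha,-v)$ give the same data $z$, while $\max_m|y_m|>\lambda$. In that case every method, even one that knows $f$, misestimates some sample by more than $\lambda$ for one of the two signals.

**Theorem 5.**

*(a) Let $L\ge8+\log_2K$. The ambiguous $f$ have measure at least $0.9$ whenever*

$$
M\le K\,\frac{b+L-4-\frac12\log_2K}{b+2},
$$

*and in particular whenever $M\le\frac14K(1+L/b)$.*

*(b) If $qf_1\in\mathbb Z$ for a positive integer $q\le(L+b)/(b+2)$, then $f$ is ambiguous for every $M\ge q$.*

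*Proof:* See Appendix F.

By part (a), the sample count in Theorem 2 is optimal up to an absolute constant, and that in Theorem 3 is asymptotically within a factor of four. By part (b), some frequencies must be excluded however long the record is.

## VIII. Conclusions

For most frequency vectors, one modulo ADC at the Nyquist rate needs $\Theta(K(1+L/b))$ samples to reproduce the output of a converter of infinite range. The cost of amplitude is therefore logarithmic, and it need not be paid in sampling rate. The results are theoretical, and no numerical performance is claimed. Two questions are left open. The first is whether the same count holds for a fixed number of bits, below our threshold $b\ge C\log_2(2KL)$. The second is whether polynomial time is possible when $b$ is much smaller than $K+\sqrt{KL}$.

## Appendix A: Proof of Theorem 1

Let $Y$, $V$ and $E$ be the $N\times N$ Hankel matrices of $y$, $v$ and $e$. Then $Z=Y+V-E$ and $Y=A\operatorname{diag}(\alpha)A^T$, and $V$ has operator norm at most $\delta$. Every vector of $\mathcal L$ has the form

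$$
x=(\delta h,\ Yh+Vh+n),\qquad n=p-Eh\in\mathbb Z[j]^N.
$$

Suppose first that $n\ne0$. We have $Yh=A\beta$ with $\beta=\operatorname{diag}(\alpha)A^Th$, and $\|\beta\|\le B\sqrt N\|h\|\le R\delta\|h\|$. Therefore

$$
\mu_N\le\|n+A\beta\|+\|\beta\|/R\le\|Zh+p\|+2\delta\|h\|\le\sqrt5\,\|x\|. \tag{8}
$$

Suppose next that $n=0$. Since $\|Yh\|\le\sqrt NB\|A^Th\|\le\delta R\|A^Th\|$, we obtain

$$
\|x\|\le\delta\big(2\|h\|+R\|A^Th\|\big)\le\sqrt5\,\delta\|h\|_*,\qquad \|h\|_*^2=\|h\|^2+R^2\|A^Th\|^2 .
$$

Up to complex conjugation, $(\mathbb Z[j]^N,\|\cdot\|_*)$ is the dual of the lattice $(\mathbb Z[j]^N,\|\cdot\|_f)$. By F1 there are $2N$ vectors $h$, independent over $\mathbb R$, with $\|h\|_*\le2N/\mu_N$. Taking $p=Eh$ for each gives $s_{2N}(\mathcal L)\le2\sqrt5N\delta/\mu_N$.

Since $\delta=N2^{-b-1}$, the hypothesis yields $\kappa s_{2N}(\mathcal L)<\mu_N/\sqrt5$. By (8), every vector found in Step 1 satisfies $p_i=Eh_i$. Such vectors depend linearly on $h_i$, so the $h_i$ are independent over $\mathbb R$ and span $\mathbb C^N$. Hence $\hat E=E$. ∎

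## Appendix B: Integer Vectors Near the Signal Space

The passage from near-integrality to a recurrence by the pigeonhole principle is the classical method of Thue and Pisot; see [21]. Konyagin [22] combined a similar step with F3 in a problem modulo a prime. Part (b) of Lemma 2 below is what lets us treat all $K$ frequencies at once.

**Lemma 1.** *Let $x_1,\dots,x_r\in\mathbb C$, let $D,H\ge1$ be integers, and let $0<\eta\le1$. Suppose that $(H+1)^D>(4DH/\eta)^{2r}$. Then there is a nonzero $F\in\mathbb Z[x]$, of degree less than $D$ and with coefficients of modulus at most $H$, such that $|F(x_i)|\le\eta\max\{1,|x_i|\}^{D-1}$ for all $i$.*

*Proof:* Consider the $(H+1)^D$ polynomials of degree less than $D$ with coefficients in $\{0,\dots,H\}$. After division by $\max\{1,|x_i|\}^{D-1}$, the real and imaginary parts of their values at $x_i$ lie in $[-DH,DH]$. Cut this interval into at most $4DH/\eta$ pieces of length at most $\eta/\sqrt2$. Two of the polynomials fall in the same piece in all $2r$ coordinates. Let $F$ be their difference. ∎

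**Lemma 2.** *Let $H\ge1$ be an integer, and suppose that*

$$
(H+1)^{\lfloor N/4\rfloor}>(4NHR)^{2K},\qquad \mu_N\le\rho\le\frac1{H\sqrt N}. \tag{9}
$$

*Then there is a primitive $P\in\mathbb Z[j][x]$ with $P(0)\ne0$ and degree $1\le d<N/4$ that has the following properties. Here $\theta_1,\dots,\theta_d$ are its roots, listed with multiplicity.*

*(a) $\operatorname{Mah}(P)\le H\sqrt N$.*

*(b) Every $g\in\mathbb C[x]$ of degree at most $N/2$ that vanishes at all $\zeta_k$ satisfies*

$$
\prod_{i=1}^d|g(\theta_i)|\le(\rho\|g\|_{\mathbb T})^d .
$$

*(c) $\operatorname{Mah}(P)\le(NR)^{2K/N}$.*

*Proof:* Put $D=\lfloor N/4\rfloor$. By (9), $D>2K$. Choose a nonzero $n=A\beta+w\in\mathbb Z[j]^N$ with $\|w\|\le\rho$ and $\|\beta\|\le R\rho$. Then $\|\beta\|_1\le R$.

Apply Lemma 1 to the $\zeta_k$ with $\eta=1/(4R)$. After dividing by a power of $x$, we may assume that $F(0)\ne0$. For $0\le m<N-\deg F$,

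$$
|(F\cdot n)_m|\le\eta\|\beta\|_1+\|F\|\,\|w\|\le\tfrac14+H\sqrt D\,\rho\le\tfrac34 .
$$

These numbers are Gaussian integers, so they vanish. Extend $n$ by this recurrence to an infinite sequence over $\mathbb Q(j)$. The polynomials that annihilate it form an ideal of $\mathbb Q(j)[x]$. Let $P$ be a primitive generator. Its degree $d$ is positive because $n\ne0$. By Gauss's lemma $P$ divides $F$ in $\mathbb Z[j][x]$. Hence $P(0)\neq0$, $d<D$, and $\operatorname{Mah}(P)\le\operatorname{Mah}(F)\le\|F\|$. This proves (a).

For (b), let $T_0=(n_{i+l})_{0\le i,l<d}$. A null vector of $T_0$ would give a nonzero $Q$ of degree less than $d$ with $(Q\cdot n)_m=0$ for $m<d$. Since $P$ annihilates $Q\cdot n$, this would force $Q\cdot n=0$, contrary to the choice of $P$. So $\det T_0$ is a nonzero Gaussian integer.

The companion matrix $\Gamma$ of $P$ maps each block of $d$ consecutive terms of $n$ to the next block. Thus the Hankel matrix $((g\cdot n)_{i+l})_{0\le i,l<d}$ equals $g(\Gamma)T_0$, and its determinant is $\det T_0\prod_ig(\theta_i)$. Its entries involve only $n_0,\dots,n_{N-1}$, and $g$ annihilates $A\beta$. Each column is therefore a segment of $g\cdot w$, and has norm at most $\rho\|g\|_{\mathbb T}$. Hadamard's inequality gives (b).

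For (c), put $p=N-d+1$ and $T=(n_{i+l})_{0\le i<p,\ 0\le l<d}$. This matrix has rank $d$. Write $\operatorname{vol}$ for the product of the nonzero singular values of a matrix of full rank, which is also the norm of its vector of maximal minors. The part of $T$ that comes from $A\beta$ has rank at most $K$ and norm at most $NR/2$. The part that comes from $w$ has norm at most $\sqrt d\rho\le1$. Therefore $\operatorname{vol}T\le(NR)^K$.

Let $S$ be the $(p-d)\times p$ matrix whose rows are the coefficient vectors of $x^iP$, $0\le i<p-d$. Then $ST=0$, and the two ranks add up to $p$. So the maximal minors of $T$ equal, up to sign, a common scalar times the complementary maximal minors of $S$. The latter have greatest common divisor $1$, because the rows of $S$ remain independent modulo every Gaussian prime. The scalar is thus a nonzero Gaussian integer, and $\operatorname{vol}T\ge\operatorname{vol}S$.

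Each Gram–Schmidt vector of the rows of $S$ is the coefficient vector of $PQ$ for a monic $Q$. Its norm is at least $\operatorname{Mah}(PQ)\ge\operatorname{Mah}(P)$. Hence $\operatorname{Mah}(P)^{p-d}\le(NR)^K$. Since $p-d\ge N/2$, part (c) follows. ∎

## Appendix C: Proof of Theorem 2

In this appendix the $\zeta_k$ are independent and uniform on the unit circle, and $H\ge800K$ is an integer. For a uniform $\zeta$ we have

$$
\Pr(|\zeta-\zeta_0|\le r)\le r/2\quad(|\zeta_0|=1),\qquad \Pr(|\zeta-\theta|\le r)\le r\quad(\theta\in\mathbb C). \tag{10}
$$

The second bound follows from the first by the triangle inequality.

Random frequencies are usually not separated on the scale $1/K$. The next lemma shows that they still admit good interpolation of degree $O(K)$. It uses a damping multiplier in the spirit of Beurling and Malliavin [23].

**Lemma 3.** *With probability at least $1-1/(2H)$, there are polynomials $\ell_1,\dots,\ell_K$ of degree less than $400K$ such that $\ell_k(\zeta_k)=1$, $\ell_k(\zeta_l)=0$ for $l\ne k$, and $\|\ell_k\|_{\mathbb T}\le H^{96}$.*

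*Proof:* Fix $k$, rotate so that $\zeta_k=1$, and let $Q(x)=\prod_{l\ne k}(x-\zeta_l)/(1-\zeta_l)$. For $|\xi|\le\pi$, the variable $X=\ln|e^{j\xi}-\zeta|-\ln|1-\zeta|$ has mean zero. If $|X|>s$, then $\zeta$ lies within $|\xi|/(e^s-1)$ of $1$ or of $e^{j\xi}$. So (10) gives $\Pr(|X|>s)\le|\xi|/(e^s-1)$, and

$$
\mathbb E\big[X^2e^{|X|/2}\big]\le|\xi|\int_0^\infty\frac{2s+s^2/2}{2\sinh(s/2)}\,ds=|\xi|\sum_{i\ge0}\Big(\frac{2}{(i+\frac12)^2}+\frac1{(i+\frac12)^3}\Big)\le20|\xi| .
$$

Using $e^t\le1+t+t^2e^{|t|}/2$ and independence, we obtain

$$
\mathbb E|Q(e^{j\xi})|^\tau\le\exp(10\tau^2K|\xi|)\qquad(0<\tau\le1/2).
$$

Put $u=\lceil2\ln H\rceil$, and let $i=i(\xi)\ge1$ be the least integer with $K|\xi|\le8^iu$. Markov's inequality with $\tau=2^{-i}$ shows that

$$
|Q(e^{j\xi})|\le\exp(11\cdot4^iu) \tag{11}
$$

except with probability at most $\exp(-2^iu)\le H^{-4}$.

Now define

$$
W=\prod_{i\ge2}G_{\nu_i}^{\,11\cdot4^iu},\qquad \nu_i=\Big\lceil\frac{e\pi K}{8^{i-1}u}\Big\rceil .
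$$

All but finitely many factors equal $1$. We have $W(1)=1$, $\|W\|_{\mathbb T}\le1$ and $\deg W\le44e\pi K<376K$. If $i=i(\xi)\ge2$, then $K|\xi|>8^{i-1}u$, so $|G_{\nu_i}(e^{j\xi})|\le1/e$ by (1). Hence $\ell_k=QW$ has modulus at most $e^{44u}$ wherever (11) holds.

Require (11) at all roots of unity of order dividing $400K$, and for all $k$. This fails with probability at most $400K^2H^{-4}\le1/(2H)$. When it holds, Parseval's identity gives $\|\ell_k\|\le e^{44u}$. Therefore $\|\ell_k\|_{\mathbb T}\le\sqrt{400K}\,e^{44}H^{88}\le H^{96}$. ∎

Put $\Delta(\theta)=\min\{1,\min_k|\theta-\zeta_k|\}$. The next proof uses the discriminant in the manner of Mahler's root separation bound [24]. Sharper versions of its counting step are in [25].

**Lemma 4.** *With probability at least $1-1/(2H)$, every irreducible $P\in\mathbb Z[j][x]$ of degree $1\le d\le H/4$ with $\operatorname{Mah}(P)\le H^2$ satisfies*

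$$
\prod_{P(\theta)=0}\Delta(\theta)>H^{-93d}. \tag{12}
$$

*Proof:* We first count these polynomials. Apply Lemma 1 to the roots of $P$, with $D=4d$, $\eta=H^{-8}$ and coefficient bound $H'=16dH^8$. Its hypothesis reads $(H'+1)^{4d}>(H')^{4d}$. The resultant of $P$ and the polynomial $F$ so obtained is a Gaussian integer of modulus at most $\eta^d\operatorname{Mah}(P)^{4d-1}<1$. It is therefore zero, and $P$ divides $F$. Up to units, the number of possible $P$ of degree $d$ is thus at most $4d(2H'+1)^{4d}\le H^{41d}$.

Now fix $P$. Group its roots according to a nearest $\zeta_k$. In each nonempty group, choose a root closest to that $\zeta_k$ and call it the leader. Any other root $\theta$, with leader $\theta'$, satisfies $\Delta(\theta)\ge\min\{1,|\theta-\theta'|/2\}$. Call such a root *close* if $|\theta-\theta'|\le1/d$.

In the $d\times d$ Vandermonde matrix of the roots, subtract from the column of each close root the column of its leader. The new column has norm at most $ed^{3/2}\max\{1,|\theta|\}^{d-1}|\theta-\theta'|$. An unchanged column has norm at most $\sqrt d\max\{1,|\theta|\}^{d-1}$. The discriminant of $P$ is a nonzero Gaussian integer, so Hadamard's inequality gives

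$$
1\le|\operatorname{disc}P|^{1/2}\le(ed^{3/2}H^2)^d\prod_{\theta\text{ close}}|\theta-\theta'| .
$$

It follows that the product of $\Delta$ over all roots other than the leaders is at least $(2ed^{5/2}H^2)^{-d}\ge H^{-5d}$.

If (12) fails, there is therefore a partial matching of roots $\theta$ to distinct indices $k(\theta)$ such that

$$
\prod_{\theta\text{ matched}}\min\{1,|\theta-\zeta_{k(\theta)}|\}\le H^{-88d}.
$$

By (10), $\mathbb E\min\{1,|\theta-\zeta|\}^{-1/2}\le2$. For a fixed matching, independence and Markov's inequality bound the probability of this event by $2^dH^{-44d}$. There are at most $(K+1)^d$ matchings, so (12) fails for the given $P$ with probability at most $H^{-43d}$. Summing over $P$ and $d$ gives at most $\sum_{d\ge1}H^{-2d}\le1/(2H)$. ∎

*Proof of Theorem 2:* Put $H=\lfloor2^{b/500}\rfloor$ and $\rho=H^{-200}$. If $C$ is large enough, then $H\ge2^{b/1000}\ge N\ge800K$. Moreover $4NHR\le H^3R$, and

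$$
2K\Big(3+\frac{\ln R}{\ln H}\Big)\le2006K(1+L/b)\le\lfloor N/4\rfloor .
$$

So the first condition in (9) holds. Outside a set of measure $1/H\le2^{-b/1000}$, the conclusions of Lemmas 3 and 4 both hold. We claim that $\mu_N>\rho$ there.

Suppose not, and take $P$ from Lemma 2. The polynomials

$$
g_0=1-\sum_{k=1}^K\ell_k,\qquad g_k=(x-\zeta_k)\ell_k\quad(1\le k\le K)
$$

vanish at all of $\zeta_1,\dots,\zeta_K$ and have degree at most $400K\le N/2$. For any $\theta\in\mathbb C$, either $|g_0(\theta)|\ge1/2$ or some $|\ell_k(\theta)|\ge1/(2K)$. In both cases

$$
\max_{0\le k\le K}|g_k(\theta)|\ge\frac{\Delta(\theta)}{2K}.
$$

Let $g=\sum_{k=0}^Kt_kg_k$, with the $t_k$ independent and uniform on the unit circle. Jensen's formula, applied to a single $t_k$, gives $\mathbb E\ln|g(\theta)|\ge\ln|g_k(\theta)|$ for each $k$. Summing over the roots of $P$, we find a choice of the $t_k$ with $\prod_i|g(\theta_i)|\ge(2K)^{-d}\prod_i\Delta(\theta_i)$. Since $\|g\|_{\mathbb T}\le4KH^{96}$, Lemma 2(b) yields

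$$
\prod_{i=1}^d\Delta(\theta_i)\le(8K^2H^{96}\rho)^d\le H^{-102d}.
$$

By Lemma 2(a), every irreducible factor of $P$ has Mahler measure at most $H^2$, and its degree is at most $H/4$. Multiplying (12) over these factors, with multiplicity, shows that the same product exceeds $H^{-93d}$. This contradiction proves the claim.

Finally, $5\kappa N^2H^{400}\le2^{b/10}H^{403}<2^b$, so Theorem 1 applies. If $b\ge C(K+\sqrt{KL})$ with $C$ large enough, then $b\ge20N$. The LLL factor $4^N$ is then at most $2^{b/10}$. ∎

## Appendix D: Proof of Theorem 3

Here $N=(M+1)/2>2K$, and all constants may depend on $N$ and $\eta$ but not on $R$. We show that

$$
\mu_N\ge cR^{-K/N} \tag{13}
$$

outside a set of measure $\eta$. Given (13), Theorem 1 with $\kappa=4^N$ applies as soon as $b\ge(2K/N)(L+b)+O(1)$. This is the stated condition.

Write $\zeta_k=(1+jt_k)/(1-jt_k)$. The $t_k$ are independent Cauchy variables, so $t$ has bounded density. Fix a regular $N$-gon on the unit circle that avoids $-1$. Choose a ball $\mathcal B\subset\mathbb R^K$ that has probability at least $1-\eta/2$ and contains the parameters of all $K$-tuples of its vertices. Put $Q_t(x)=\prod_k\big((1-jt_k)x-(1+jt_k)\big)$, and define

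$$
T_tn=R^{K/N}\Big(\frac{n_0}R,\dots,\frac{n_{K-1}}R,\ (Q_t\cdot n)_0,\dots,(Q_t\cdot n)_{N-K-1}\Big).
$$

This map of $\mathbb C^N\cong\mathbb R^{2N}$ is polynomial in $t$. It is invertible, because its complex matrix is triangular with nonzero diagonal. Since $Q_t$ annihilates $A\beta$,

$$
\|T_tn\|\le C_1R^{K/N}\|n\|_f\qquad(t\in\mathcal B). \tag{14}
$$

When the $\zeta_k$ are distinct vertices of the polygon, the reverse inequality also holds, with another constant. Indeed, choose $\beta$ so that $w=n-A\beta$ vanishes in its first $K$ entries. Then $\|\beta\|=O(\|(n_0,\dots,n_{K-1})\|)$, and forward substitution in $Q_t\cdot w=Q_t\cdot n$ gives $\|w\|=O(\|Q_t\cdot n\|)$.

We now check the hypothesis of F4. The normalized Vandermonde vectors of the $N$ vertices form an orthonormal basis. Let $\hat n_l$ be the coordinates of $n$ in this basis. If the $\zeta_k$ form a set $I$ of $K$ vertices, then

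$$
\|n\|_f^2=\sum_{l\notin I}|\hat n_l|^2+\frac1{1+NR^2}\sum_{l\in I}|\hat n_l|^2 .
$$

Let $\Lambda\subset\mathbb Z[j]^N$ be a subgroup of rank $s\ge1$. Its Euclidean covolume is at least $1$. Write a basis of $\Lambda$ in the real coordinates $\operatorname{Re}\hat n_l,\operatorname{Im}\hat n_l$. By the Cauchy–Binet formula, some $s\times s$ minor has modulus at least $2^{-N}$.

As $I$ runs over the $N$ sets of $K$ consecutive vertices, the average number of rows of this minor that belong to $I$ is $sK/N$. For some $I$, the covolume of $\Lambda$ in $\|\cdot\|_f$ is therefore at least $2^{-N}(1+NR^2)^{-sK/(2N)}$. By the reverse of (14), $\operatorname{covol}(T_t\Lambda)\ge c_1>0$ at the corresponding $t$.

By F4 there is a constant $r>0$ such that the $t\in\mathcal B$ with $s_1(T_t\mathbb Z[j]^N)<r$ have probability at most $\eta/2$. For all other $t\in\mathcal B$, inequality (14) gives (13). ∎

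## Appendix E: Proof of Theorem 4

By Theorem 1 it suffices to prove that $\mu_N>N^{-1/2}$. Suppose not. From (7) we have $4NR\le2^{2(L+b)}$. For large $C$, Lemma 2 therefore applies with $H=1$ and $\rho=N^{-1/2}$.

Let $\bar P$ be obtained by conjugating the coefficients of $P$. Then $P\bar P\in\mathbb Z[x]$ has degree less than $N$. By Lemma 2(c) and (7),

$$
\ln\operatorname{Mah}(P\bar P)\le\frac{4K\ln(NR)}N<\frac{c_0}{(\ln N)^3}.
$$

Since $P(0)\ne0$, F3 shows that every root of $P$ is a root of unity.

We next construct a filter $g$ that contradicts Lemma 2(b). Put $\nu=\lfloor N/(4K)\rfloor$. For large $C$ we have $\nu\gamma\ge(200K)^3$. Let

$$
\psi(x)=x^{\nu-1}-G_\nu(x)^2,\qquad g(x)=\prod_{k=1}^K\psi(x/\zeta_k).
$$

On the unit circle, $|\psi|=1-|G_\nu|^2$. Thus $g$ vanishes at every $\zeta_k$, $\deg g\le N/2$, and $\|g\|_{\mathbb T}\le1$. We claim that

$$
-\ln|\psi(e^{j2\pi s})|\le U(|s|),\qquad U(s)=\ln\Big(1+\frac2{\nu^2s^2}\Big),\qquad 0<|s|\le\tfrac12 . \tag{15}
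$$

If $|\nu s|>0.6$, this follows from $|G_\nu|^2\le(2\nu s)^{-2}\le2/(2+\nu^2s^2)$. If $|\nu s|\le0.6$, use $\sin\pi x\ge1.5x$ on $[0,0.6]$ to obtain

$$
1-|G_\nu|^2=\frac2{\nu^2}\sum_{0\le i,l<\nu}\sin^2\big(\pi(i-l)s\big)\ge\tfrac34(\nu^2-1)s^2\ge\tfrac12\nu^2s^2,
$$

which also implies (15).

Let $P_1$ be an irreducible factor of $P$, of degree $d_1$. Its roots are distinct primitive $q$th roots of unity for some $q$, and $d_1\ge\varphi(q)/2$, where $\varphi$ is Euler's function. The elementary bounds $q\le2\varphi(q)^2$ and $q/\varphi(q)\le1+\log_2q$ give first $q\le N^2/2$ and then $q\le6d_1\ln N$.

Fix $k$, and measure distances along the circle in full turns. By (6), the $q$th root of unity nearest to $\zeta_k$ is at distance at least $\gamma/q^3$. The $l$th nearest of the remaining ones is at distance at least $l/(2q)$. Put $w=q/(200K)$. Since $U$ is positive and decreasing,

$$
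\sum_{\theta^q=1}-\ln|\psi(\theta/\zeta_k)|\le U(\gamma/q^3)+2q\int_0^\infty U(s)\,ds\le\ln(1+2w^6)+\frac{2\sqrt2\,\pi q}\nu\le13w .
$$

The last step uses $1+2w^6\le e^{4w}$ and $\nu\ge200K$. All terms on the left are nonnegative, so summing over $k$ gives

$$
\sum_{P_1(\theta)=0}-\ln|g(\theta)|\le\frac{13q}{200}\le0.39\,d_1\ln N .
$$

Multiplying over the irreducible factors of $P$, we obtain $\prod_i|g(\theta_i)|\ge N^{-0.39d}$. Lemma 2(b) bounds the same product by $N^{-d/2}$, a contradiction. ∎

## Appendix F: Proof of Theorem 5

Let $1\le r\le\min\{K,M\}$, and put $\mathcal V_r=\prod_{1\le k<l\le r}|\zeta_k-\zeta_l|$. Consider the set of all vectors $y+v\in\mathbb C^M$ such that $y$ uses only the first $r$ frequencies, the pair $(\alpha,v)$ is admissible, and $v_0=\dots=v_{r-1}=0$. This set is compact, convex and symmetric. Its volume is

$$
\mathcal V_r^2\,\frac{(\pi B^2)^r}{r!}\,(\pi\varepsilon^2)^{M-r}.
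$$

Recall that $B=2^{L-1}$ and $\varepsilon=2^{-b-1}$. Since $r!\le r^r$, the volume is at least $4^M$ if

$$
M(b+2)\le r\big(b+L-\tfrac12\log_2r\big)+\log_2\mathcal V_r . \tag{16}
$$

In that case Minkowski's theorem gives a nonzero point $y+v\in\mathbb Z[j]^M$. As $\varepsilon<1/2$, we have $\mathcal U_\lambda(\pm y)=\mp v$, so both $(\alpha,v)$ and $(-\alpha,-v)$ produce $z=0$. Some $|y_m|$ is at least $1-\varepsilon>\lambda$. Thus (16) implies that $f$ is ambiguous.

For (a), take $r=\min\{K,M\}$. For uniform $f$, the variables $\ln|\zeta_k-\zeta_l|$, $k<l$, are pairwise independent, with mean $0$ and variance $\pi^2/12$. By Chebyshev's inequality,

$$
\Pr(\log_2\mathcal V_r<-4r)\le\frac{\pi^2/24}{(4\ln2)^2}<0.1 .
$$

Outside this event, (16) holds. For $M\ge K$ it follows from the assumed bound on $M$, and for $M<K$ it follows from $L\ge8+\log_2K$. The last assertion of (a) holds because $L-4-\frac12\log_2K\ge L/2$ and $b+2\le2b$.

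For (b), condition (16) holds with $r=1$ and $M=q$. The resulting signal has period $q$. Extending the noise periodically gives an ambiguity for every longer record. ∎
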